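# Only gradients will do: A classification of the bandit updates that always converge fast

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient bandit algorithm is known to find the best action almost surely at every constant learning rate. We determine which other algorithms share its success. Consider all smooth, memoryless, label-symmetric updates of a softmax policy, with any batch size. Those whose error is almost surely $o(t^{-1/2})$ on every bandit are exactly those that have no traps and act as a preconditioned policy gradient near each deterministic policy. Every such update has last-iterate error $t^{-1+o(1)}$ and an explicit pathwise regret constant. No gradient structure, unbiasedness or small step size is assumed.

## 1 Introduction

Many reinforcement learning methods repeat one step: sample from the current policy, observe rewards, and move the logits. REINFORCE [18] is the standard example, and its variants differ in how they center, normalize or compare rewards. Such a method keeps no counts, no reward estimates and no clock. Even so, Mei et al. [1] proved that the bandit form of REINFORCE reaches the best action almost surely at every constant learning rate.

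Their theorem does not say whether the gradient is one of many workable updates or the only one. We show that it is essentially forced:

> *A smooth, symmetric, memoryless update finds the best action of every bandit at a rate faster than $1/\sqrt t$ if and only if it has no traps and acts as a preconditioned policy gradient near every deterministic policy.*

Most convergence results concern one algorithm at a time. The gradient bandit was analyzed for small constant learning rates in [3] and for arbitrary ones in [1]. The latter result has been extended to ties and finite-horizon MDPs [4], to suitable linear features [5], and to a diffusion model [6]. Expected regret is more delicate and depends on the learning rate [7, 8].

The closest result about a whole class of algorithms is the committal rate theory of Mei et al. [2]. For noise-free rewards, it shows that an algorithm which always succeeds cannot commit to a repeatedly sampled action at a polynomial rate faster than $1/t$. This is a necessary condition, and it does not identify the update. Memoryless updates are also the subject of learning automata theory [10]. The classical characterizations there [11, 12] concern expected improvement in one step, which is compatible with converging to the wrong action [13].

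Three difficulties arise. **(1)** A general update has no objective function, and its mean direction can point downhill. **(2)** Its steps are not small, so it need not track a differential equation. **(3)** The proof in [1] uses the exact sign of the drift of each logit. Here that drift is known only up to an error, which can be much larger than the probability of the best action.

We establish the following.

- **(i)** Fast almost sure convergence forces the first-order behavior of the update at each corner of the simplex to be that of a policy gradient.
- **(ii)** Conversely, this local condition and a reachability condition imply global convergence, whatever else the update does.
- **(iii)** Every such update has error $t^{-1+o(1)}$, and two local coefficients determine its pathwise regret constant.

## 2 Setting and Background

Fix $K\ge2$ actions, a batch size $n\ge1$, and a Borel set $\mathcal R\subseteq[0,1]$ of possible rewards that contains $0$ and $1$. Let $\mathcal P$ be the set of laws $\nu$ on $\mathcal R$ whose mean $r(\nu)$ lies in $(0,1)$. A *bandit* assigns a law $\nu_a\in\mathcal P$ to each action $a\in[K]$. As in [1], the means $r(a)=r(\nu_a)$ are distinct.

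**Memoryless rules.** A *rule* is a measurable map $G$ from a policy and a batch in $([K]\times\mathcal R)^n$ to $\mathbb R^K$.

> **Algorithm 1.** Given a policy $\pi_1$, repeat for $t=1,2,\dots$
> 1. Draw $n$ actions independently from $\pi_t$, and an independent reward for each. Call this batch $z_t$.
> 2. Set $\pi_{t+1}(a)\propto\pi_t(a)\exp G_a(\pi_t,z_t)$.

In terms of logits, $\theta_{t+1}=\theta_t+G(\pi_t,z_t)$. The gradient bandit with baseline $b$ has $n=1$ and $G=\eta(R-b)(e_a-\pi)$. An affine change of rewards puts the setting of [1] in this form.

We allow $\pi_1$ to vanish on some actions, which are then unavailable. The support never changes, and $a^*$ denotes its best action.

**Assumption 1.** Each $G(\cdot,z)$ is $C^2$ on the closed simplex, and $G$ and its first two derivatives are bounded uniformly in $z$. Relabeling the actions in $\pi$ and $z$ relabels the coordinates of $G$ in the same way.

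All rules below satisfy Assumption 1. The bounds in it can be arbitrarily large.

**Definition 1.** In each item, the condition must hold for every bandit and every $\pi_1$. A rule is

- *reliable* if $\pi_t(a^*)\to1$ almost surely;
- *fast* if $\sqrt t\,(1-\pi_t(a^*))\to0$ almost surely;
- *trap-free* if $\mathbb P(\pi_t(a^*)>1-u\text{ for some }t)>0$ for every $u>0$.

Trap-freeness only asks that a lucky finite run can come close to $a^*$. No quantitative bound on its probability is required.

**The corner expansion.** Fix an action $i$, called the leader. For $j\ne i$ in the support, write
$$x_t(j)=\log\frac{\pi_t(j)}{\pi_t(i)},\qquad \varepsilon_t=1-\pi_t(i).$$
The increment $\Delta x_t(j)=x_{t+1}(j)-x_t(j)$ equals $\Gamma_j(\pi_t,z_t)$, where $\Gamma_j=G_j-G_i$.

For $y\in\mathcal R^n$, let $z^0(y)$ be the batch with rewards $y$ in which every action is $i$. Let $z^{m,k}(y)$ be the same batch with action $k\ne i$ in position $m$. Use $(\pi(k))_{k\ne i}$ as coordinates on the simplex. By symmetry there are bounded functions, independent of the labels, such that
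$$
\begin{aligned}
\Gamma_j(e_i,z^0(y))&=g(y),\\
\partial_{\pi(k)}\Gamma_j(e_i,z^0(y))&=h(y)\mathbb I\{j=k\}+\bar h(y),\\
\Gamma_j(e_i,z^{m,k}(y))&=f_m(y)\mathbb I\{j=k\}+\bar f_m(y).
\end{aligned}\tag{1}
$$
When $K=2$ we set $\bar h=\bar f_m=0$.

Let $\mathbb E_\nu$ average over $y\sim\nu^{\otimes n}$, and let $\mathbb E^m_{\mu,\nu}$ do the same with $y_m$ drawn from $\mu$ instead. Define
$$A(\mu,\nu)=\mathbb E_\nu h+\sum_m\mathbb E^m_{\mu,\nu}f_m,\qquad B(\mu,\nu)=\mathbb E_\nu\bar h+\sum_m\mathbb E^m_{\mu,\nu}\bar f_m,\qquad \sigma^2(\mu,\nu)=\sum_m\mathbb E^m_{\mu,\nu}f_m^2 .$$
Write $A_k,B_k,\sigma_k^2$ for their values at $(\nu_k,\nu_i)$, and $\mathbb E_t$ for expectation given $z_1,\dots,z_{t-1}$.

**Proposition 1.** *If $g\equiv0$, then uniformly in $\pi_t$,*
$$\mathbb E_t\Delta x_t(j)=A_j\pi_t(j)+\sum_{k\ne i}B_k\pi_t(k)+O(\varepsilon_t^2),\qquad \mathbb E_t|\Delta x_t(j)|=O(\varepsilon_t),\tag{2}$$
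$$\mathbb E_t\big(\Delta x_t(j)-\Delta x_t(k)\big)^2=\sigma_j^2\pi_t(j)+\sigma_k^2\pi_t(k)+O(\varepsilon_t^2)\qquad(j\ne k).\tag{3}$$

Thus $A$ measures the effect of a rare action on its own log-odds, and $B$ its common effect on all the log-odds. For the gradient bandit with $K\ge3$, both equal $\eta\,(r(\mu)-r(\nu))$. For a general rule they need have no relation to the mean rewards.

## 3 Classification of Fast Rules

This section gives statements and proof sketches. Complete proofs are in the appendices.

### 3.1 Failure Modes at a Corner

**Lemma 1.** *Every reliable rule has $g\equiv0$.*

**Proof sketch.** Near a corner, the log-odds resemble a random walk with step $g$. A negative mean can lock in a suboptimal leader. A nonzero step with nonnegative mean prevents convergence to an optimal leader.

### 3.2 Warm up: Two Available Actions

**Theorem 1.** *If a rule is reliable, then for each $\nu\in\mathcal P$ there is $s(\nu)\ge0$ such that*
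$$A(\mu,\nu)+B(\mu,\nu)=s(\nu)\,(r(\mu)-r(\nu))\qquad\text{for all }\mu\in\mathcal P.$$
*If the rule is fast, then $s(\nu)>0$.*

**Proof sketch.** With two available actions, the sign of $A+B$ decides whether the corner attracts or repels. It must therefore agree with the sign of the reward gap. Since $A+B$ is affine in $\mu$, it is proportional to the gap.

**Discussion.** The obstruction is local, so it also applies to the SAMBA algorithm [9], which is smooth near the corners. There $A+B=\mathbb E_\mu\log(1+\eta R)-\eta\,r(\nu)$, which is negative at $\mu=\nu$. A slightly better action can therefore be locked out. This explains why SAMBA's constant step size must depend on the gap.

### 3.3 The Classification for all $K\ge2$

**Definition 2.** A rule is a *corner gradient rule* if $g\equiv0$ and, for each $\nu\in\mathcal P$, there are numbers $\alpha=\alpha(\nu)$ and $\beta=\beta(\nu)$ with the following properties.

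1. $A(\mu,\nu)=\alpha\,(r(\mu)-r(\nu))$ and $B(\mu,\nu)=\beta\,(r(\mu)-r(\nu))$ for all $\mu\in\mathcal P$.
2. $\alpha\ge0$ and $\alpha+(K-1)\beta>0$.
3. If $\alpha=0$, then $\sigma^2(\mu,\nu)>0$ whenever $r(\mu)<r(\nu)$.

By (2), property 1 says that
$$\mathbb E_t\Delta x_t=(\alpha I+\beta\mathbf 1\mathbf 1^\top)\,\nabla_x(\pi_t^\top r)+O(\varepsilon_t^2).$$
When $\alpha>0$, property 2 says that this preconditioner is positive definite. Property 3 covers the one permitted boundary case, in which noise alone separates the rare actions.

**Theorem 2.** *A rule is fast if and only if it is a trap-free corner gradient rule.*

**Proof sketch.** *Necessity.* We test the rule on three actions. If $A>0$ for an action worse than the leader, that action and the leader can starve a better one. If $A$ is too negative, two worse actions destabilize an optimal leader. These two bounds force $A$ to vanish with the gap. Two further tests give properties 2 and 3.

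*Sufficiency.* While worse actions hold almost all of the mass $\varepsilon_t$, a function comparable to $\varepsilon_t^\lambda$ is a supermartingale. Otherwise, a small change of measure suppresses the worse actions, and the better ones drive the policy away from the corner. This bounds the time spent at each distance from the corner, and makes the errors in (2) summable. It follows that suboptimal corners are left almost surely, and that better actions have a uniform chance to gain mass. A zero–one law finishes the proof.

With one sample per step, the classification determines the update itself as well as its mean.

**Corollary 1.** *Let $n=1$. For every fast rule there are constants $\alpha,\beta,b,\bar b$ such that the log-odds move as under*
$$\Delta\theta(j)=(\alpha R+b)(\mathbb I\{a=j\}-\pi(j))\quad(j\ne i),\qquad \Delta\theta(i)=(\beta R+\bar b)(\mathbb I\{a=i\}-\pi(i)),$$
*up to an error $O(\varepsilon^2)$ when $a=i$ and $O(\varepsilon)$ otherwise.*

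**Discussion.** This is REINFORCE, except that the leader may have its own learning rate and baseline.

Trap-freeness cannot be omitted from Theorem 2. Multiplying the gradient bandit update by $\|\pi-\mathbf 1/K\|^2$ gives a corner gradient rule that never leaves the uniform policy.

### 3.4 Asymptotic Rate of Convergence

Let $\mathrm{Reg}_t=\sum_{s<t}(r(a^*)-\pi_s^\top r)$.

**Theorem 3.** *Run a trap-free corner gradient rule with $k\ge2$ available actions, and evaluate $\alpha,\beta$ at $\nu_{a^*}$. Almost surely,*
$$1-\pi_t(a^*)=t^{-1+o(1)},\qquad \frac{\mathrm{Reg}_t}{\log t}\to\frac{k-1}{\alpha+(k-1)\beta}.$$

For the gradient bandit with full support, the limit is $(K-1)/(K\eta)$. This is a pathwise form of the $1/\eta$ dependence conjectured in [1]. It concerns almost every run and not the expectation, so it is consistent with the lower bounds in [7, 20].

**Remark 1.** The threshold in Definition 1 is sharp. For $K=2$, the gradient bandit with learning rate $\pi_t(1)\pi_t(2)$ has $A\equiv0$, so it is not a corner gradient rule. Its error is almost surely $\Theta(t^{-1/2})$ (Appendix D).

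## 4 Case Study

**Group advantages.** Let $\psi(y_1;y_2,\dots,y_n)$ be bounded, measurable and symmetric in its last $n-1$ arguments. Consider
$$G(\pi,z)=\sum_{m=1}^n\psi(R_m;R_{-m})\,(e_{a_m}-\pi),\qquad \varphi_\nu(y)=\mathbb E\,\psi(y;Y_2,\dots,Y_n),$$
where the $Y_m$ are independent with law $\nu$.

**Corollary 2.** *This rule is fast if and only if every $\varphi_\nu$, $\nu\in\mathcal P$, is affine on $\mathcal R$ with positive slope. If some $\varphi_\nu$ is not affine, the rule is not reliable.*

So REINFORCE with a constant or leave-one-out baseline is fast at every learning rate.

Next take GRPO [15] with $n\ge2$, one step per group and no KL term. Here $\psi=\eta\,(y_1-\text{mean})/\text{std}$, with $0/0=0$.

- If $\mathcal R=\{0,1\}$, then $\varphi_\nu(1)>0>\varphi_\nu(0)$. GRPO is fast for all $\eta>0$ and all $n\ge2$.
- If $\mathcal R$ has a third value, GRPO is unreliable for all such $\eta$ and $n$. Indeed, as $p\to0$, $\varphi_{\mathrm{Bernoulli}(p)}(y)$ tends to $\eta\sqrt{n-1}\,\mathbb I\{y>0\}$, which is not affine.

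That normalization distorts the mean update is known [16, 17]. The corollary decides exactly which advantages survive at the level of sample paths.

**Duels.** The next family has no gradient structure away from the corners. Let $n=2$, and let $u_+,u_-$ be positive $C^2$ functions on $[0,1]^2$. Suppose the two sampled actions differ, and action $w$ earns $D>0$ more than action $l$. Raise $\theta(w)$ by $D\,u_+(\pi(w),\pi(l))$ and lower $\theta(l)$ by $D\,u_-(\pi(w),\pi(l))$. In all other cases do nothing.

**Corollary 3.** *For $K\ge3$, this rule is fast if and only if $u_+(0,1)=u_-(1,0)$ and $u_+(1,0)=u_-(0,1)$. With unequal constants $u_+\ne u_-$, it is fast for $K=2$ and unreliable for $K\ge3$.*

## 5 Conclusions and Future Directions

Among smooth, symmetric, memoryless updates, the success of the gradient bandit found in [1] characterizes policy gradients. Apart from reachability, only the first-order behavior at deterministic policies matters. Natural next questions are a classification for MDPs, and a classification of the rules that are reliable but not fast.

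**Limitations.** Assumption 1 excludes unbounded importance weights, entropy bonuses and nonsmooth clipping. Rules with internal state, such as momentum, are not covered. The means are assumed distinct. For $K\ge3$, necessity uses the requirement that the rule also work when some actions are unavailable. All rates are asymptotic and almost sure.

## Appendix A. Supporting Results

Fix a bandit, a support with at least two actions, and a leader $i$ in it. Let $J$ be the rest of the support, and let $d_j=r(j)-r(i)$. The positive constants $c,C$ may change from line to line. They never depend on $t$ or on the initial probabilities. Define
$$L_t(k)=\sum_{s<t}\pi_s(k),\qquad L_t=\sum_{s<t}\varepsilon_s,\qquad Q_t=\sum_{s<t}\varepsilon_s^2 .$$

Besides optional stopping and Doob's inequality, we use three standard facts [19]. Let $M$ be a martingale with bounded increments and predictable quadratic variation $\langle M\rangle$.

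- **(F1)** $\mathbb P(M_t\to-\infty)=0$.
- **(F2)** Almost surely, $M_t$ converges if $\langle M\rangle_\infty<\infty$, and $M_t=o(\langle M\rangle_t)$ otherwise.
- **(F3)** (Lévy's zero–one law.) $\mathbb E_t\mathbb I_E\to\mathbb I_E$ almost surely for every event $E$ of the process. In particular, suppose the chain reaches $U'$ with probability at least $c$ from every state of $U$. Then infinitely many visits to $U$ almost surely force infinitely many visits to $U'$.

**Proof of Proposition 1.** Apply Taylor's theorem to (1), separately for three kinds of batch.

- With probability $1-O(\varepsilon_t)$ the batch is some $z^0(y)$. Then $\Delta x_t(j)=h(y)\pi_t(j)+\bar h(y)\varepsilon_t+O(\varepsilon_t^2)$.
- For each $m$ and $k$, with probability $\pi_t(k)(1-O(\varepsilon_t))$ it is some $z^{m,k}(y)$. Then $\Delta x_t(j)=f_m(y)\mathbb I\{j=k\}+\bar f_m(y)+O(\varepsilon_t)$.
- The remaining batches have total probability $O(\varepsilon_t^2)$ and bounded increments.

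Taking expectations gives (2) and (3). ∎

Let $\xi_t(l)=f_m(y)$ if $z_t=z^{m,l}(y)$ for some $m,y$, and let $\xi_t(l)=0$ otherwise. The same computation gives $\mathbb E_t|\xi_t(l)|\le C\pi_t(l)$ and
$$\mathrm{Cov}_t\big(\xi_t(l),\,\Delta x_t(k)-\Delta x_t(j)\big)=\sigma_l^2\pi_t(l)\big(\mathbb I\{l=k\}-\mathbb I\{l=j\}\big)+O(\varepsilon_t^2).\tag{4}$$

Since increments are bounded, (2) also gives $\mathbb E_t(\Delta x_t(j))^2\le C\varepsilon_t$. If $L_\infty<\infty$, then $x_t$ converges by (2) and (F2), which contradicts $\varepsilon_t\to0$. So, as in [1, Lemma 2],
$$g\equiv0\quad\Longrightarrow\quad L_\infty=\infty\ \text{ almost surely}.\tag{5}$$

**Lemma 2 (Drift tests).** *Let $g\equiv0$ and $w_t=\sum_{j\in J}x_t(j)$.*

*(a) If $\mathbb E_t\Delta w_t\ge0$ whenever $\varepsilon_t$ is small enough, then $\mathbb P(\varepsilon_t\to0)=0$.*

*(b) If $\mathbb E_t\Delta w_t\ge-C\varepsilon_t^2$ always, then $\mathbb P(\sqrt t\,\varepsilon_t\to0)=0$.*

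*(c) Let $\ell_1,\dots,\ell_p$ be linearly independent linear forms in $x$. Suppose each has drift at most $-c\varepsilon_t$ on $U=\{x:\max_m\ell_m(x)\le-b\}$. Then from some initial policy, $x_t$ stays in $U$ forever with positive probability.*

*Proof.* On the event in (a), $w_t\to-\infty$ while its accumulated drift is bounded below. On the event in (b), eventually $w_t\le-\frac12\log t$, while $Q_t=o(\log t)$. In both cases the martingale part of $w_t$ tends to $-\infty$, so (F1) applies.

For (c), if $\lambda>0$ is small, then $\mathbb E_te^{\lambda\Delta\ell_m}\le1-c\lambda\varepsilon_t+C\lambda^2\varepsilon_t\le1$ on $U$. So $\sum_me^{\lambda\ell_m(x_t)}$, stopped on leaving $U$, is a nonnegative supermartingale. It exceeds $e^{-\lambda b}$ at an exit, and we can start it below $e^{-\lambda b}/2$. ∎

**Lemma 3.** *Fix $\nu\in\mathcal P$, and let $d(\mu)=r(\mu)-r(\nu)$. Let $F(\mu)=\int\varphi\,d\mu$ with $\varphi$ bounded. Suppose that either $Fd\ge0$ on $\mathcal P$, or $|F|\le C|d|$ on $\{d<0\}$. Then $F$ is a constant multiple of $d$ on $\mathcal P$.*

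*Proof.* Let $d(\mu)=0$. Mixing $\mu$ with a small amount of $\delta_0$ makes $d$ negative, and mixing it with $\delta_1$ makes $d$ positive. Letting the amount tend to zero shows that $F(\mu)=0$ under either hypothesis.

If $d(\mu_-)<0<d(\mu_+)$, some mixture of $\mu_-$ and $\mu_+$ has $d=0$, and hence $F=0$. This gives $F(\mu_-)/d(\mu_-)=F(\mu_+)/d(\mu_+)$. So the ratio is constant. ∎

## Appendix B. Necessity

Throughout, the leader $i$ has a given law $\nu$. We call $\mu$ *worse* if $d(\mu)<0$ and *better* if $d(\mu)>0$. Actions whose laws are unspecified receive Bernoulli laws that keep the means distinct.

**Proof of Lemma 1.** Take the support $\{i,k\}$ and put $u_t=-x_t(k)$. Since $\varepsilon_t\le e^{-u_t}$,
$$\mathbb E_t\Delta u_t=-\mathbb E_\nu g+O(e^{-u_t}),\qquad \mathbb E_t(\Delta u_t)^2=\mathbb E_\nu g^2+O(e^{-u_t}).$$

Suppose $\mathbb E_\nu g<0$, and let $k$ be better. For small $\lambda$ and large $b$, $e^{-\lambda u_t}$ is a supermartingale while $u_t\ge b$. From a large $u_1$, the process therefore stays above $b$ forever with positive probability. This contradicts reliability.

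Suppose $\mathbb E_\nu g\ge0$ and $\mathbb E_\nu g^2>0$, and let $k$ be worse. We use Lamperti's test function [14]. For $u_t\ge b$ with $b$ large,
$$\mathbb E_t\Delta\log u_t\le-\frac{\mathbb E_\nu g^2}{2u_t^2}+O(u_t^{-3})<0.$$
So $\log u_t$, started at any time with $u_t\ge b$ and stopped below $b$, is a nonnegative supermartingale. Hence $\mathbb P(u_t\to\infty)=0$, which again contradicts reliability.

Therefore $\mathbb E_\nu g^2=0$ for every $\nu\in\mathcal P$. Taking $\nu$ uniform on $\{0,1,y_1,\dots,y_n\}$ gives $g(y)=0$. ∎

**Proof of Theorem 1.** Put $S(\mu)=A(\mu,\nu)+B(\mu,\nu)$. On the support $\{i,k\}$ with $\nu_k=\mu$, the drift of $x_t(k)$ is $S(\mu)\varepsilon_t+O(\varepsilon_t^2)$. Reliability and Lemma 2(a) exclude $S(\mu)>0$ for worse $\mu$. Reliability and Lemma 2(c) exclude $S(\mu)<0$ for better $\mu$. By Lemma 3, $S=s\,d$ with $s\ge0$. If $s=0$, Lemma 2(b) with a worse $\mu$ shows that the rule is not fast. ∎

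**Proof of Theorem 2, "only if".** A fast rule is reliable, so it is trap-free and has $g\equiv0$. By Theorem 1, $A+B=s\,d$ with $s>0$. For $K=2$ we have $B=0$, and we are done. Let $K\ge3$.

**First part: $A(\mu,\nu)\le0$ for worse $\mu$.** Take the support $\{i,k,j\}$ with $\nu_k=\mu$ and $j$ better. Consider the forms $x(k)$ and $x(j)-x(k)$. When both are at most $-b$, we have $\varepsilon_t\le2e^{-b}$ and $\pi_t(j)\le e^{-b}\varepsilon_t$. By (2), their drifts are then
$$\big(s\,d(\mu)+O(e^{-b})\big)\varepsilon_t\qquad\text{and}\qquad\big(-A(\mu,\nu)+O(e^{-b})\big)\varepsilon_t .$$
If $A(\mu,\nu)>0$, Lemma 2(c) with large $b$ contradicts $\pi_t(j)\to1$.

**Second part: $(A+2B)(\mu,\nu)\le0$ for worse $\mu$.** Suppose not. Then $A+2B$ is also positive at a mixture $\mu'$ of $\mu$ with a small amount of $\delta_0$. On a support with laws $\nu,\mu,\mu'$, the drift of $w_t$ is at least $c\varepsilon_t-C\varepsilon_t^2$. Lemma 2(a) contradicts reliability.

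Since $A+2B=2sd-A$, these two parts give $2sd\le A\le0$ on $\{d<0\}$. By Lemma 3, $A=\alpha d$ with $\alpha\ge0$. Then $B=\beta d$ with $\beta=s-\alpha$. So far we have used only reliability and $s>0$.

**Third part: $\alpha+(K-1)\beta>0$.** Take full support, with $i$ optimal. The drift of $w_t$ is
$$(\alpha+(K-1)\beta)\sum_kd_k\pi_t(k)+O(\varepsilon_t^2),$$
and every $d_k$ is negative. If $\alpha+(K-1)\beta\le0$, Lemma 2(b) shows that the rule is not fast.

**Fourth part: property 3.** Suppose that $\alpha=0$, so $\beta>0$, and that $\sigma^2(\mu,\nu)=0$ for a worse $\mu$. Take the support $\{i,k,j\}$ with $\nu_k=\mu$ and $j$ better. We show that $\varepsilon_t\to0$ with positive probability from a suitable start, which contradicts reliability.

Let $\rho_t=x_t(j)-x_t(k)$ and $\tau=\min\{t:Q_t\ge1\}$. By (2) and (3), there is a martingale $M$ such that, for $t\le\tau$,
$$\rho_t=\rho_1+M_t+O(1),\qquad \langle M\rangle_t=\sigma_j^2L_t(j)+O(1).\tag{6}$$
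Put $\chi=|d_k|/(2|d_k|+2d_j)$.

*Claim.* There are $\rho_1$ and $b$ such that, whatever the value of $x_1(k)$, with probability at least $3/4$,
$$L_t(j)\le\chi L_t+b\qquad\text{for all }t\le\tau.\tag{7}$$

If $\sigma_j=0$, Doob's inequality gives $\sup_{t\le\tau}(\rho_t-\rho_1)\le C$ with probability at least $3/4$. It then suffices to take $\rho_1=\log\chi-C$.

If $\sigma_j>0$, take $\rho_1=0$. For large $N$, put $\ell=3\log N$ and $T=\tau\wedge\min\{t:L_t\ge N\}$. Let $T'$ be the first exit time of $\rho_t$ from $(-\ell,\ell^3)$. By (6) and optional stopping, an exit at the top by time $T$ has probability at most $C/\ell^2$, and $\mathbb EL_{T\wedge T'}(j)\le C\ell^6$.

After an exit at the bottom, $\pi_t(j)\le N^{-3/2}\varepsilon_t$ for as long as $\rho_t\le-\ell/2$. During this stretch, and up to time $T$, $L_t(j)$ grows by at most $1$ and $\langle M\rangle_t$ by at most $C$. By Doob's inequality, $\rho_t$ returns above $-\ell/2$ by time $T$ with probability at most $C/\ell^2$. Altogether,
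$$\mathbb P\big(L_T(j)>\sqrt N+1\big)\le C\ell^{-2}+C\ell^6N^{-1/2}.$$
This is summable over $N=2^m$. So with probability at least $3/4$, none of these events occurs for $m$ above a fixed $m_0$. In that case $L_t(j)\le\sqrt{2L_t}+C$ for all $t\le\tau$, which proves the claim.

On the event (7), the accumulated drifts of $x_t(k)$ and $x_t(j)$, for $t\le\tau$, are at most
$$\beta\big(d_kL_t(k)+d_jL_t(j)\big)+C\le-\tfrac12\beta|d_k|L_t+C .$$
Let $M'$ be the martingale part of either coordinate. For $0<\lambda\le1$, $\exp(\lambda M'_t-C\lambda^2L_t)$ is a supermartingale. Taking $\lambda$ small shows that, with probability at least $3/4$, both martingale parts stay below $\frac14\beta|d_k|L_t+C$.

Hence, with probability at least $1/2$, we have $\varepsilon_t\le Ce^{x_1(k)-cL_t}$ for all $t\le\tau$. On this event,
$$Q_t\le Ce^{x_1(k)}\sum_{s<t}\varepsilon_se^{-cL_s}\le C'e^{x_1(k)}\qquad(t\le\tau).$$
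For sufficiently negative $x_1(k)$ the right side is less than $1$. Then $\tau=\infty$ and $\varepsilon_t\to0$. ∎

## Appendix C. Asymptotic Convergence

Assume now a corner gradient rule, and evaluate $\alpha,\beta$ at $\nu_i$. Set
$$\gamma=\frac{\alpha}{|J|}+\beta\ \ge\ \frac{\alpha}{K-1}+\beta\ >\ 0.$$
Split $J$ into the better actions $J^+$ and the worse actions $J^-$. Let $p_t$ and $p_t^-$ be their total probabilities. Suppressing $t$, write $q_j=|d_j|\pi_t(j)$ and $q=\sum_{j\in J}q_j$. Then $c\varepsilon_t\le q\le\varepsilon_t$.

**Lemma 4 (Worse actions stabilize the corner).** *There are $\lambda\in(0,1)$ and $\kappa\in(0,1/2)$ such that $V_t=\sum_{j\in J}(|d_j|e^{x_t(j)})^\lambda$ has the following properties. Always $V_t\ge c\varepsilon_t^\lambda$. When $\varepsilon_t\le\kappa$, also $V_t\le C\varepsilon_t^\lambda$ and*
$$\mathbb E_t\Delta V_t\le-c\,\varepsilon_t^{1+\lambda}+C\varepsilon_t^{1+\lambda}\,\mathbb I\{p_t>\kappa\varepsilon_t\}.\tag{8}$$

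*Proof.* The $j$-th term of $V_t$ is $v_j=(q_j/\pi_t(i))^\lambda$, which gives the size bounds. By (2),
$$\mathbb E_t\Delta x_t(j)=-\alpha q_j-\beta q+O(p_t+\varepsilon_t^2).$$
Since $v_j$ is increasing in $q_j$, Chebyshev's sum inequality gives $\sum_jv_jq_j\ge V_tq/|J|$. Expanding the exponential and using $\alpha\ge0$,
$$\mathbb E_t\Delta V_t\le\lambda V_t\big(-\gamma q+C(p_t+\varepsilon_t^2+\lambda\varepsilon_t)\big),$$
with $C$ independent of $\lambda$. Now choose $\lambda$ and $\kappa$ small. ∎

The next lemma is the main estimate. It uses a change of measure, in the manner of bandit lower bounds [20].

**Lemma 5 (Escape is cheap).** *Suppose $J^+\ne\emptyset$. There are $c_0,\zeta_0\in(0,1)$ and $C_0,C_1\ge1$ with the following property. Let $0<\zeta\le\zeta_0$ and $N\ge C_0/\zeta^2$, and set*
$$H=c_0\zeta N,\qquad T=\min\{t:L_t\ge N\text{ or }Q_t\ge H\}.$$
*If $\varepsilon_1\ge e^{-c_0N}$ and $p_1\ge e^{-H}\varepsilon_1$, then the event $E=\{\varepsilon_T>1/2\text{ or }Q_T\ge H\}$ has probability at least $e^{-C_1\zeta^2N}$.*

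*Proof.* In this proof $c$ and $C$ do not depend on $c_0,C_0,\zeta,N$. We choose $c_0$ small and then $C_0$ large.

*The new measure.* Let $\xi_t=\sum_{k\in J^-}\xi_t(k)$. Define $\tilde{\mathbb P}$ by giving $z_t$ the conditional density $1-\zeta(\xi_t-\mathbb E_t\xi_t)$ relative to $\mathbb P$. For small $\zeta_0$ this density lies in $[1/2,3/2]$. The second bound in (2) persists, and hence so does (5). Thus $T$ is almost surely finite under both measures. Also $L_T\le N+1$ and $Q_T\le H+1$.

Let $j$ be the most probable better action at time $1$. For $k\in J^-$, (2) and (4) give
$$
\begin{aligned}
\tilde{\mathbb E}_t\big[\Delta x_t(k)-\Delta x_t(j)\big]&=-(\alpha|d_k|+\zeta\sigma_k^2)\pi_t(k)-\alpha d_j\pi_t(j)+O(\varepsilon_t^2)\\
&\le-c\zeta\pi_t(k)+C\varepsilon_t^2 .
\end{aligned}\tag{9}
$$
The inequality uses property 3 of Definition 2.

Next let $\Phi_t=\log\sum_{l\in J}|d_l|e^{x_t(l)}$. This is a convex Lipschitz function of $x_t$, with gradient $(q_l/q)_l$. The change of measure alters each drift by $O(p_t^-)$, so
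$$\tilde{\mathbb E}_t\Delta x_t(l)=\alpha q_l+\beta q+O(p_t^-+\varepsilon_t^2).$$
Convexity and $\sum_lq_l^2\ge q^2/|J|$ now give
$$\tilde{\mathbb E}_t\Delta\Phi_t\ge\gamma q-C(p_t^-+\varepsilon_t^2).\tag{10}$$

*Escape under $\tilde{\mathbb P}$.* Note that $H\ge c_0\sqrt{C_0N}$. For large $C_0$ we therefore have $H\ge1+\log(KN)$. Up to time $T$, the $\tilde{\mathbb P}$-martingale parts of $\Phi_t$ and of the differences in (9) have variance at most $CN$. By Doob's inequality, for large $C_0$ they all stay in $[-H,H]$ with $\tilde{\mathbb P}$-probability at least $3/4$. We work on this event.

By (9) and the assumption on $p_1$,
$$x_t(k)-x_t(j)\le CH-c\zeta L_t(k)\qquad(t\le T,\ k\in J^-).$$
Once $L_t(k)$ exceeds $(CH+\log N)/(c\zeta)$, we thus have $\pi_t(k)\le\varepsilon_t/N$. After that, $L_t(k)$ grows by at most $2$ up to time $T$. Hence $L_T(k)\le CH/\zeta=Cc_0N$.

If $Q_T<H$, then $L_T\ge N$. By (10) and $\Phi_1\ge-c_0N-C$, we get $\Phi_T\ge(c-Cc_0)N$, which is positive for small $c_0$. Since $\Phi_T\le\log(\varepsilon_T/(1-\varepsilon_T))$, it follows that $\varepsilon_T>1/2$. So $\tilde{\mathbb P}(E)\ge3/4$.

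*Back to $\mathbb P$.* The relative entropy of step $t$ is at most its $\chi^2$-divergence, which is $\zeta^2\mathrm{Var}_t\,\xi_t\le C\zeta^2\varepsilon_t$. By the chain rule, the relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ up to time $T$ is at most $C\zeta^2N$. The data processing inequality gives
$$\tilde{\mathbb P}(E)\log\frac1{\mathbb P(E)}\le C\zeta^2N+\log2.$$
Since $\zeta^2N\ge1$, the lemma follows. ∎

**Lemma 6 (No lingering).** *There is $\delta\in(0,\kappa]$ such that, with $\tau=\min\{t:\varepsilon_t>\delta\}$, for every start and every $u\in(0,\delta]$,*
$$\mathbb E\sum_{t<\tau}\varepsilon_t^{1+\lambda}\,\mathbb I\{p_t>\kappa\varepsilon_t,\ \varepsilon_t\le u\}\le Cu^{\lambda/2}.\tag{11}$$

*Proof.* If $J^+=\emptyset$, the sum is zero and we take $\delta=\kappa$. Otherwise fix $\zeta\le\zeta_0$ with $2C_1\zeta^2/c_0\le\lambda/4$. For integers $m\ge1$, let
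$$U_m=\{p>\kappa\varepsilon,\ e^{-m-1}<\varepsilon\le e^{-m}\},\qquad N=2m/c_0 .$$
For large $m$, Lemma 5 applies from every state in $U_m$. Choose $\delta<\min(\kappa,c_0\zeta/2)$ so small that only such $m$ occur when $\varepsilon\le\delta$.

Start in $U_m$. If $\tau>T$, then $\varepsilon_T\le\delta$ and $Q_T\le\delta(N+1)<H$, so $E$ fails. Lemma 5 therefore gives $\mathbb P(\tau\le T)\ge e^{-\lambda m/4}$.

Now take any start. Begin a trial at the first visit to $U_m$, and end it when $L_t$ has grown by at least $N$. Begin the next trial at the first visit from then on, and repeat. Each trial adds at most $N+1$ to $L_t$. Each reaches $\tau$ with conditional probability at least $e^{-\lambda m/4}$. Hence
$$\mathbb E\sum_{t<\tau}\varepsilon_t\,\mathbb I\{\pi_t\in U_m\}\le(N+1)e^{\lambda m/4}\le Ce^{\lambda m/2}.$$
Multiply by $e^{-\lambda m}$ and sum over $m\ge\lfloor\log(1/u)\rfloor$. ∎

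**Lemma 7 (Behavior near a corner).** *With $\delta$ and $\tau$ as in Lemma 6:*

*(a) $\mathbb EQ_\tau\le C$ from every start.*

*(b) There is $u\in(0,\delta]$ such that, if $\varepsilon_1\le u$, then with probability at least $1/2$ either $\tau=\infty$ or $p_t>\kappa u$ for some $t$.*

*(c) If $J^+\ne\emptyset$, then almost surely $\varepsilon_t>\delta$ infinitely often.*

*Proof.* (a) We may assume $\varepsilon_1\le\delta$. Summing (8) and using (11) gives
$$c\,\mathbb E\sum_{t<\tau}\varepsilon_t^{1+\lambda}\le V_1+C\delta^{\lambda/2}\le C.$$
Finally, $\varepsilon_t^2\le\varepsilon_t^{1+\lambda}$.

(b) Let $\tau'=\min\{t:p_t>\kappa u\}$. Before $\tau'$, the inequality $p_t>\kappa\varepsilon_t$ implies $\varepsilon_t<u$. So (8) and (11) give $\mathbb EV_{t\wedge\tau\wedge\tau'}\le Cu^{\lambda/2}$. Since $V_\tau\ge c\delta^\lambda$, we obtain
$$\mathbb P(\tau<\infty,\ \tau\le\tau')\le Cu^{\lambda/2}\delta^{-\lambda}.$$
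This is at most $1/2$ for small $u$.

(c) Fix the start. Apply Lemma 5 with $\zeta=\sqrt{C_0/N}$, so that $H=c_0\sqrt{C_0N}$. Its hypotheses hold for all large $N$. Since $E\subseteq\{\tau<\infty\}\cup\{Q_\tau\ge H\}$, part (a) gives
$$e^{-C_0C_1}\le\mathbb P(\tau<\infty)+C/H.$$
Letting $N\to\infty$ shows that $\mathbb P(\tau<\infty)\ge e^{-C_0C_1}$ from every start. Now apply (F3). ∎

**Proposition 2.** *A trap-free corner gradient rule satisfies $\sum_t(1-\pi_t(a^*))^2<\infty$ almost surely.*

*Proof.* Let $I$ be the best action whose probability does not tend to zero. Fix $i$, and take $\delta$ and $u$ from Lemma 7 with $i$ as leader. On the event $\{I=i\}$ we have $p_t\to0$.

*First, $\varepsilon_t\le u$ infinitely often on $\{I=i\}$.* Let $O$ be the open set of policies that give probability greater than $1-u$ to some action at least as good as $i$. By trap-freeness, $O$ is reached with positive probability from every policy in the closed simplex with $\pi(i)>0$.

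The transition kernel maps continuous functions to continuous functions, by Assumption 1 and dominated convergence. The probability of reaching $O$ is therefore lower semicontinuous in the starting policy. So it is bounded away from zero on each compact set $\{\pi(i)\ge1/m\}$. By (F3), $O$ is almost surely visited infinitely often on $\{I=i\}$. Since $p_t\to0$, all late visits have $\varepsilon_t<u$.

*Second, $\varepsilon_t\le\delta$ eventually on $\{I=i\}$.* For each $s$, let $F_s$ be the event that $p_t\le\kappa u$ for all $t\ge s$, that $\varepsilon_t\le u$ infinitely often, and that $\varepsilon_t>\delta$ infinitely often. By Lemma 7(b), $\mathbb E_t\mathbb I_{F_s}\le1/2$ at every $t\ge s$ with $\varepsilon_t\le u$. So $\mathbb P(F_s)=0$ by (F3), which proves the assertion.

Lemma 7(c) now shows that $I=a^*$ almost surely. Lemma 7(a), applied from each deterministic starting time, gives $Q_\infty<\infty$. ∎

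## Appendix D. Rate of Convergence

**Proof of Theorem 3, and of the "if" part of Theorem 2.** Take $i=a^*$ and put $X_t(j)=|d_j|L_t(j)$. Then $\mathrm{Reg}_t=\sum_jX_t(j)$. This is comparable to $L_t$, so it tends to infinity by (5). By (2), (F2) and Proposition 2,
$$x_t(j)=-\alpha X_t(j)-\beta\,\mathrm{Reg}_t+o(\mathrm{Reg}_t).\tag{12}$$

Suppose $\alpha>0$. Fix $j,l\in J$ and $\omega>0$, and put $D_t=X_t(j)-X_t(l)$. For large $t$, if $D_t>\omega\,\mathrm{Reg}_t$, then (12) gives $|d_j|\pi_t(j)<|d_l|\pi_t(l)$, so $D_{t+1}<D_t$. The increments of $D_t$ are at most $1$, and $\mathrm{Reg}_t$ increases to infinity. Hence $\limsup D_t/\mathrm{Reg}_t\le\omega$. As $j,l,\omega$ are arbitrary, $X_t(j)/\mathrm{Reg}_t\to1/|J|$.

So for $\alpha>0$, and directly for $\alpha=0$, (12) becomes $x_t(j)=-(\gamma+o(1))\mathrm{Reg}_t$. Both $\varepsilon_t$ and $\Delta\mathrm{Reg}_t$ therefore have the form $\exp(-(\gamma+o(1))\mathrm{Reg}_t)$.

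The increments of $\exp(\gamma'\mathrm{Reg}_t)$ then tend to infinity if $\gamma'>\gamma$, and to zero if $0<\gamma'<\gamma$. Consequently $\gamma\,\mathrm{Reg}_t/\log t\to1$ and $\varepsilon_t=t^{-1+o(1)}$. With $|J|=k-1$, this is the assertion of Theorem 3. In particular the rule is fast. ∎

**Proof of Remark 1.** Let $d=r(1)-r(2)>0$, $u_t=\theta_t(1)-\theta_t(2)$ and $v_t=\pi_t(1)\pi_t(2)$. Then $\mathbb E_t\Delta u_t=2dv_t^2$ and $\mathbb E_t(\Delta u_t)^2\le Cv_t^3$. If $\sum v_t^2$ were finite, $u_t$ would converge, which contradicts $v_t\to0$. So $u_t\to\infty$ by (F2).

Let $Y_t=e^{2u_t}$. Since $v_t\le e^{-u_t}$ and $v_te^{u_t}\to1$, the drift of $Y_t$ is bounded and tends to $4d$. Its conditional variance is at most $C\sqrt{Y_t}$, which has expectation $O(\sqrt t)$. The martingale strong law gives $Y_t/t\to4d$. Thus $1-\pi_t(1)\sim(4dt)^{-1/2}$. ∎

## Appendix E. Proofs of the Corollaries

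**Corollary 1.** Property 1 reads $\mathbb E_\nu h+\mathbb E_\mu f_1=\alpha(\nu)(r(\mu)-r(\nu))$. Varying $\mu$ shows that $f_1(y)=\alpha y+b$ on $\mathcal R$, with $\alpha$ independent of $\nu$. Setting $\mu=\nu$ and varying $\nu$ gives $h=-f_1$. In the same way, $\bar f_1(y)=\beta y+\bar b=-\bar h(y)$. Substitute these in the expansions from the proof of Proposition 1. ∎

**Corollary 2.** Here $g\equiv0$. For $K\ge3$, we have $f_m=\bar f_m=\psi(y_m;y_{-m})$ and $h=\bar h=-\sum_mf_m$. So
$$A=B=n\Big(\int\varphi_\nu\,d\mu-\int\varphi_\nu\,d\nu\Big).$$
For $K=2$, $A$ is twice this quantity. The stated condition is thus equivalent to Definition 2, and the last assertion follows from Theorem 1.

It remains to check that the condition implies trap-freeness. We show reliability by adapting the argument of [1, 4], for a support with at least two actions. The drift of $\theta_t(a)$ is $s_t\pi_t(a)(r(a)-\pi_t^\top r)$, where $s_t$ is $n$ times the slope of $\varphi_\nu$ at $\nu=\sum_b\pi_t(b)\nu_b$. By continuity, $c\le s_t\le C$. Let $W_t(a)=\sum_{s<t}\pi_s(a)(1-\pi_s(a))$. The martingale part of $\theta_t(a)$ has quadratic variation at most $CW_t(a)$, so it is $o(W_t(a))+O(1)$ by (F2).

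Let $\mathcal A$ be the set of actions with $\sum_t\pi_t(a)=\infty$, and let $w$ be its worst member. The drift of $\theta_t(w)$ is at most $-c\,\Delta W_t(w)$ plus a summable term. So $\theta_t(w)$ is bounded above. An available action $b\notin\mathcal A$ would have a convergent logit. Then $\pi_t(w)/\pi_t(b)$ would be bounded, which is impossible. Hence $\mathcal A$ is the whole support.

Since steps are bounded, $W_\infty(a)<\infty$ would force either $\sum\pi_t(a)$ or $\sum(1-\pi_t(a))$ to be finite. So every $W_\infty(a)$ is infinite, and $\theta_t(a^*)\to\infty$.

Now proceed from the worst action upward. Suppose all actions worse than $a\ne a^*$ have logits tending to $-\infty$. Their probabilities are then $o(\pi_t(a^*))$. So the drift of $\theta_t(a)$ is eventually at most $-c\,\Delta W_t(a)$, and $\theta_t(a)\to-\infty$. Thus $\pi_t(a^*)\to1$. ∎

**Corollary 3.** With positive probability, $a^*$ wins a duel by at least the smallest gap. Each such win raises its logit by at least $c$ relative to all others. So the rule is trap-free.

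We have $g=h=\bar h=0$. For $K\ge3$ and independent $X\sim\mu$, $Y\sim\nu$,
$$A=2\,\mathbb E\big[u_+(0,1)(X-Y)_+-u_-(1,0)(Y-X)_+\big],$$
$$B=2\,\mathbb E\big[u_-(0,1)(X-Y)_+-u_+(1,0)(Y-X)_+\big].$$
These both vanish at $\mu=\nu=\mathrm{Bernoulli}(1/2)$ only under the stated equalities. Under those equalities, Definition 2 holds with $\alpha=2u_+(0,1)$ and $\beta=2u_-(0,1)$.

For constant $u_\pm$, we have $A+B=2(u_++u_-)(r(\mu)-r(\nu))$ for every $K$. So the rule is fast when $K=2$. When $K\ge3$, reliability would force $A(\nu,\nu)=0$, by the first two parts of the necessity proof. This fails if $u_+\ne u_-$. ∎
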